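\documentclass[reqno]{amsart}

\usepackage{amsmath, amsthm, amssymb, geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}

\title[A short proof of freezing limits for Bessel functions]{A short proof of some freezing limits for Bessel functions of type $B_N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Richter and Voit showed that for $k_2\ge0$ and $x,y$ in the closed Weyl chamber, the Bessel functions of type $B_N$ satisfy
$$\lim_{k_1\to\infty} J_{(k_1,k_2)}^B(x,k_1y)^{1/k_1}=\prod_{i=1}^N \frac{2\,e^{\sqrt{1+x_i^2y_i^2}-1}}{\sqrt{1+x_i^2y_i^2}+1}.$$
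For $N\le2$ or $k_2\in\{0,1/2,1,2\}$, they also obtained the limit of the logarithmic derivatives in the interior of the chamber. We derive both results, for all $N$ and all $k_2\ge0$, by elementary calculus from the equation which defines the Dunkl kernel. The proof needs no Jack polynomials, integral representations, or case distinctions, and it gives explicit error bounds. The same argument yields freezing limits for arbitrary root systems when all multiplicities tend to infinity in fixed proportions.
\end{abstract}

\maketitle

\section{Introduction}

Bessel processes on Weyl chambers describe interacting particles whose multiplicity parameters act as inverse temperatures. Limits for large multiplicities are therefore called freezing limits. For the Bessel processes with drift, the generators contain logarithmic derivatives of multivariate Bessel functions, and the transition densities contain these functions themselves. This led Richter and Voit \cite{RV} to study Bessel functions when a multiplicity and one argument grow at the same rate. In this paper we give a short proof of their main theorem. We first recall the functions involved; see \cite{D, O, R2}.

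\begin{definition}\label{def-kernel}
Let $R\subset\R^N$ be a reduced root system with positive subsystem $R_+$, reflections $\sigma_\alpha$ $(\alpha\in R)$, and reflection group $W$. Let $k:R\to[0,\infty[$ be $W$-invariant. For $y\in\R^N$, the Dunkl kernel $E_k(\cdot,y)$ is the unique real-analytic function $f$ on $\R^N$ with $f(0)=1$ and
\begin{equation}\label{dunkl-eq}
\partial_\xi f(z)+\sum_{\alpha\in R_+}k(\alpha)\langle\alpha,\xi\rangle\,\frac{f(z)-f(\sigma_\alpha z)}{\langle\alpha,z\rangle}=\langle\xi,y\rangle f(z)\qquad(\xi\in\R^N).
\end{equation}
It is real-valued and satisfies $E_k(x,y)=E_k(y,x)$. The associated Bessel function is
\begin{equation}\label{def-bessel}
J_k(x,y):=\frac1{|W|}\sum_{w\in W}E_k(wx,y).
\end{equation}
\end{definition}

For $R=B_N$, the group $W$ consists of the $2^NN!$ signed permutations, and $k=(k_1,k_2)$, where $k_1$ is the value on the roots $\pm e_i$ and $k_2$ that on the roots $\pm e_i\pm e_j$. We then write $J^B_{(k_1,k_2)}$ for $J_k$ and
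$$C_N^B:=\{x\in\R^N:\ x_1\ge\ldots\ge x_N\ge0\}$$
for the closed Weyl chamber. We shall prove:

\begin{theorem}\label{main}
For every $N\in\N$ and every $k_2\ge0$,
\begin{equation}\label{limit1}
\lim_{k_1\to\infty}J^B_{(k_1,k_2)}(x,k_1y)^{1/k_1}=2^N\prod_{i=1}^N\frac{e^{\sqrt{1+x_i^2y_i^2}-1}}{\sqrt{1+x_i^2y_i^2}+1}
\end{equation}
locally uniformly for $x,y\in C_N^B$, and
\begin{equation}\label{limit2}
\lim_{k_1\to\infty}\frac{\partial_{x_j}J^B_{(k_1,k_2)}(x,k_1y)}{k_1\cdot J^B_{(k_1,k_2)}(x,k_1y)}=\frac{\sqrt{1+x_j^2y_j^2}-1}{x_j}\qquad(j=1,\ldots,N)
\end{equation}
locally uniformly for $x$ in the interior of $C_N^B$ and $y\in C_N^B$.
\end{theorem}

This contains Theorem 1.2 of \cite{RV}. There, \eqref{limit2} is proved for interior $x,y$ when $N\le2$ or $k_2\in\{0,1/2,1,2\}$, and it is conjectured for the other parameters. The proof in \cite{RV}, the only earlier one known to us, has four parts. For $k_2=1/2,1,2$ it applies the Laplace method and singular value inequalities to a matrix integral. The case $k_2=0$ is reduced to rank one, and the case $N=2$ rests on an integral formula of Demni. Finally, \eqref{limit1} is obtained for general $k_2>0$ from a limit theorem for Jack polynomials and an analysis of the Jack series of $J^B_{(k_1,k_2)}$.

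Our proof uses nothing from Dunkl theory beyond Definition \ref{def-kernel}. Put
\begin{equation}\label{def-phi}
r(a):=\sqrt{1+a^2},\qquad S(a):=r(a)-1-\ln\frac{r(a)+1}{2},\qquad \Phi(x,y):=\sum_{i=1}^NS(x_iy_i).
\end{equation}
The right-hand side of \eqref{limit1} is then $e^{\Phi(x,y)}$, and \eqref{limit1} is a consequence of the following bounds.

\begin{proposition}\label{bounds}
For all $N\in\N$, $k_1\ge1$, $k_2\ge0$, and $x,y\in C_N^B$,
\begin{equation}\label{two-sided}
\frac{e^{-3\|x\|\|y\|}}{N!\cdot k_1^{k_2N(N-1)}}\ \le\ e^{-k_1\Phi(x,y)}\,J^B_{(k_1,k_2)}(x,k_1y)\ \le\ 1,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm.
\end{proposition}

The idea is as follows. Along the rays through the orbit $Wx$, Eq.~\eqref{dunkl-eq} becomes a linear ordinary differential equation with a symmetric matrix. The part of this matrix which is proportional to $k_1$ is built from $2\times2$ matrices
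$\left(\begin{smallmatrix}a-1&1\\1&-a-1\end{smallmatrix}\right)$,
whose largest eigenvalue is $r(a)-1=aS'(a)$. Differentiating the squared norm of the solution gives the upper bound. Differentiating its scalar product with an explicit eigenvector gives the lower bound. Eq.~\eqref{limit2} then follows because $\ln J_k(\cdot,y)$ is convex.

The differential equation is classical. De Jeu \cite{dJ} differentiated the same squared norm to bound $E_k$ independently of $k$. Our upper bound refines his argument by keeping the terms with $k_1$. First-order systems on $W$-orbits were also used for asymptotics and bounds at fixed $k$ by R\"osler and de Jeu \cite{RdJ}, Anker and Trojan \cite{AT}, and Langen \cite{L}. The device of starting the integration at a small positive time, at the cost of a polynomial factor, appears in Lemma 3.1 of \cite{Y}. That eigenvectors of the coefficient matrix govern such systems for large parameters is familiar from the quasiclassical analysis of the Knizhnik--Zamolodchikov equations \cite{ReV}.

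Section 2 contains the differential equation and two known consequences of it. We prove \eqref{limit1} in Section 3 and \eqref{limit2} in Section 4. Section 5 is not needed for Theorem \ref{main}. There we treat arbitrary root systems with multiplicities $\kappa\nu$, where $\nu>0$ is fixed and $\kappa\to\infty$.

\section{A differential equation for Dunkl kernels}

In this section, $R$ and $k\ge0$ are arbitrary. If we take $\xi=z$ in \eqref{dunkl-eq}, the denominators cancel, and the resulting identity holds for all $z\in\R^N$ by continuity. For $x,y\in\R^N$, the functions $f_w(t):=E_k(twx,y)$ with $w\in W$ and $t\ge0$ therefore satisfy
\begin{equation}\label{ode}
tf_w'=t\langle wx,y\rangle f_w+\sum_{\alpha\in R_+}k(\alpha)\,(f_{\sigma_\alpha w}-f_w),\qquad f_w(0)=1.
\end{equation}

The next lemma is an immediate consequence of R\"osler's theorem \cite{R1} that $E_k(\cdot,y)$ is the Laplace transform of a probability measure on the convex hull of $Wy$. See also \cite{JJLW}, where such a representation is derived from \eqref{ode}. We include a direct proof in order to be independent of these results.

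\begin{lemma}\label{pos-convex}
For all $x,y\in\R^N$ we have $E_k(x,y)\ge e^{-\|x\|\|y\|}$. Moreover, $\ln J_k(\cdot,y)$ is convex on $\R^N$.
\end{lemma}

\begin{proof}
We use the following minimum principle. Let $q_w\in C^1([0,T])$ with $q_w(0)=0$ for $w\in W$, and let $q:=\min_wq_w$. If $q_w'(t)\ge0$ whenever $t>0$ and $q_w(t)=q(t)$, then $q\ge0$. Indeed, $q$ is Lipschitz continuous, and if it is differentiable at $t\in\,]0,T[$, then $q'(t)=q_w'(t)\ge0$ for every $w$ which attains the minimum at $t$.

Let $c:=\|x\|\|y\|$. On an interval $[0,T]$ where all $f_w$ are positive, put $q_w:=\ln f_w+ct$. For a minimizing $w$, the sum in \eqref{ode} is nonnegative, and so $q_w'\ge\langle wx,y\rangle+c\ge0$. Hence $f_w\ge e^{-ct}$ on $[0,T]$ for all $w$. In particular, $\min_wf_w$ cannot have a first zero, and the bound holds for all $t\ge0$. This proves the first claim.

Now let $h\in\R^N$, define $f_w^\pm$ like $f_w$ with $y\pm h$ in place of $y$, and put $q_w:=\ln(f_w^+f_w^-/f_w^2)$. By \eqref{ode} and the inequality of the arithmetic and geometric means,
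$$tq_w'=\sum_{\alpha\in R_+}k(\alpha)\Bigl(\frac{f^+_{\sigma_\alpha w}}{f^+_w}+\frac{f^-_{\sigma_\alpha w}}{f^-_w}-2\,\frac{f_{\sigma_\alpha w}}{f_w}\Bigr)
\ge2\sum_{\alpha\in R_+}k(\alpha)\,\frac{f_{\sigma_\alpha w}}{f_w}\,\bigl(e^{(q_{\sigma_\alpha w}-q_w)/2}-1\bigr).$$
This is nonnegative for a minimizing $w$, and so $q_w(1)\ge0$ for all $w$. Thus the continuous function $\ln E_k(x,\cdot)$ is midpoint convex and hence convex. By the symmetry of $E_k$, each summand in \eqref{def-bessel} is log-convex in $x$. By H\"older's inequality, so is the sum.
\end{proof}

\section{Proof of Eq.~\eqref{limit1} via two differential inequalities}

Let $R=B_N$. We fix $k_1\ge1$, $k_2\ge0$, and $x,y\in C_N^B$. The function $S$ in \eqref{def-phi} satisfies
\begin{equation}\label{S-prop}
S(0)=0,\qquad S'(a)=\frac{a}{r(a)+1}\le1,\qquad aS'(a)=r(a)-1.
\end{equation}
In particular,
\begin{equation}\label{def-lambda}
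\lambda(t):=\sum_{i=1}^N\bigl(r(tx_iy_i)-1\bigr)=t\,\frac{d}{dt}\Phi(tx,y).
\end{equation}
Let $\sigma_i$ be the sign change of the $i$-th coordinate, and let $L$ be the set of the $N(N-1)$ roots $e_i\pm e_j$ with $i<j$. We put
$$f_w(t):=E_k(twx,k_1y)>0\qquad\text{and}\qquad b_{i,w}(t):=t\,(wx)_i\,y_i.$$
Then \eqref{ode}, with $k_1y$ in place of $y$, reads
\begin{equation}\label{ode-B}
tf_w'=k_1\sum_{i=1}^N\bigl(b_{i,w}f_w+f_{\sigma_iw}-f_w\bigr)+k_2\sum_{\alpha\in L}(f_{\sigma_\alpha w}-f_w).
\end{equation}

We need a rearrangement inequality. The exchange argument behind it is standard and also occurs in \cite{RV} for $k_2=0$.

\begin{lemma}\label{rearrange}
For all $w\in W$ and $t\ge0$, $\ \sum_{i=1}^N\bigl(r(b_{i,w}(t))-1\bigr)\le\lambda(t)$.
\end{lemma}

\begin{proof}
For $u,v\ge0$ we have $\partial_u\partial_v\,r(uv)=r'(uv)+uv\,r''(uv)\ge0$. Hence
$$r(u_2v_1)+r(u_1v_2)\le r(u_1v_1)+r(u_2v_2)\qquad(u_1\ge u_2\ge0,\ v_1\ge v_2\ge0).$$
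So the sum $\sum_ir(b_{i,w})=\sum_ir(t|(wx)_i|y_i)$ does not decrease when we exchange two of the numbers $|(wx)_i|$ which are not in decreasing order. Finitely many such exchanges lead to $x_1,\ldots,x_N$.
\end{proof}

\begin{proof}[Proof of the upper bound in Proposition \ref{bounds}]
Let $Q:=\sum_{w\in W}f_w^2$. For $b,p,q\in\R$, the Cauchy--Schwarz inequality and $(p^2-q^2)^2+(2pq)^2=(p^2+q^2)^2$ give
$$b(p^2-q^2)+2pq\le r(b)(p^2+q^2).$$
We apply this to each pair $\{w,\sigma_iw\}$. As $b_{i,\sigma_iw}=-b_{i,w}$, we obtain
$$\sum_{w\in W}f_w\,(b_{i,w}f_w+f_{\sigma_iw})\le\sum_{w\in W}r(b_{i,w})f_w^2\qquad(i=1,\ldots,N).$$
Moreover, $\sum_wf_wf_{\sigma_\alpha w}\le Q$ for $\alpha\in L$. If we multiply \eqref{ode-B} by $f_w$ and sum over $w$, these estimates and Lemma \ref{rearrange} yield
$$\frac t2\,Q'\le k_1\sum_{w\in W}f_w^2\sum_{i=1}^N\bigl(r(b_{i,w})-1\bigr)\le k_1\lambda Q.$$
By \eqref{def-lambda}, $e^{-2k_1\Phi(tx,y)}Q(t)$ is thus nonincreasing. Its value at $t=0$ is $|W|$, and so
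$$J^B_{(k_1,k_2)}(x,k_1y)=\frac1{|W|}\sum_{w\in W}f_w(1)\le\Bigl(\frac{Q(1)}{|W|}\Bigr)^{1/2}\le e^{k_1\Phi(x,y)},$$
as claimed.
\end{proof}

\begin{proof}[Proof of the lower bound in Proposition \ref{bounds}]
Let $c:=\|x\|\|y\|$ and $m:=k_2N(N-1)$. Here we use \eqref{ode-B} only for the sign changes $\eps\in\{\pm1\}^N\subset W$. Put
$$\rho_i(t):=r(tx_iy_i)+tx_iy_i=e^{\operatorname{arsinh}(tx_iy_i)},\qquad v_\eps:=\prod_{i:\ \eps_i=1}\rho_i,\qquad Z:=\sum_\eps v_\eps f_\eps .$$
The functions $v_\eps$ are nondecreasing, and $1\le v_\eps\le e^{\langle x,y\rangle}\le e^c$ on $[0,1]$. As $1/\rho_i=r(tx_iy_i)-tx_iy_i$, we have $v_{\sigma_i\eps}/v_\eps=\rho_i^{-\eps_i}=r(tx_iy_i)-b_{i,\eps}$, that is,
\begin{equation}\label{eigenvector}
b_{i,\eps}v_\eps+v_{\sigma_i\eps}=r(tx_iy_i)\,v_\eps .
\end{equation}
We now compute $tZ'$ from \eqref{ode-B} and omit the nonnegative terms $tv_\eps'f_\eps$ and $k_2v_\eps f_{\sigma_\alpha\eps}$ $(\alpha\in L)$. Using $\sum_\eps v_\eps f_{\sigma_i\eps}=\sum_\eps v_{\sigma_i\eps}f_\eps$ and \eqref{eigenvector}, we get
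$$tZ'\ge k_1\sum_{i=1}^N\sum_\eps\bigl(b_{i,\eps}v_\eps+v_{\sigma_i\eps}-v_\eps\bigr)f_\eps-mZ=(k_1\lambda-m)Z.$$
By \eqref{def-lambda}, $G(t):=t^me^{-k_1\Phi(tx,y)}Z(t)$ is thus nondecreasing for $t>0$.

We compare $t=1/k_1$ with $t=1$. By \eqref{S-prop}, $k_1\Phi(x/k_1,y)\le\langle x,y\rangle\le c$, and by Lemma \ref{pos-convex}, $f_\eps(1/k_1)\ge e^{-c}$. On the other hand, $Z(1)\le e^c\sum_{w\in W}f_w(1)$. Therefore
$$2^Nk_1^{-m}e^{-2c}\le G(1/k_1)\le G(1)\le 2^NN!\,e^{c}\,e^{-k_1\Phi(x,y)}J^B_{(k_1,k_2)}(x,k_1y),$$
which is the lower bound in \eqref{two-sided}.
\end{proof}

\begin{proof}[Proof of Eq.~\eqref{limit1} in Theorem \ref{main}]
Taking logarithms in \eqref{two-sided} gives
\begin{equation}\label{log-bound}
0\le\Phi(x,y)-\frac1{k_1}\ln J^B_{(k_1,k_2)}(x,k_1y)\le\frac{3\|x\|\|y\|+\ln N!+k_2N(N-1)\ln k_1}{k_1}.
\end{equation}
On bounded subsets of $C_N^B\times C_N^B$, the right-hand side tends to $0$ uniformly and $\Phi$ is bounded. This proves \eqref{limit1}.
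\end{proof}

\section{Proof of Eq.~\eqref{limit2} via convexity}

If differentiable convex functions converge to a differentiable function, then their derivatives converge as well; see Theorem 25.7 in \cite{Ro}. To obtain uniformity in $y$, we use a quantitative form of this fact.

\begin{lemma}\label{convex-lemma}
Let $h>0$, $\delta,M\ge0$, and $g,\varphi\in C^2([-h,h])$. If $g$ is convex, $\varphi-\delta\le g\le\varphi$, and $\varphi''\le M$, then $|g'(0)-\varphi'(0)|\le\delta/h+Mh/2$.
\end{lemma}

\begin{proof}
By convexity and Taylor's formula, we have for both signs
\[\pm hg'(0)\le g(\pm h)-g(0)\le\varphi(\pm h)-\varphi(0)+\delta\le\pm h\varphi'(0)+Mh^2/2+\delta.\qedhere\]
\end{proof}

\begin{proof}[Proof of Eq.~\eqref{limit2} in Theorem \ref{main}]
Let $K$ be a compact set of pairs $(x,y)$ with $x$ in the interior of $C_N^B$ and $y\in C_N^B$. Choose $h_0>0$ such that $x+se_j\in C_N^B$ for all $(x,y)\in K$ and $|s|\le h_0$. For these $x,y,s$ put
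$$g(s):=\frac1{k_1}\ln J^B_{(k_1,k_2)}(x+se_j,k_1y),\qquad\varphi(s):=\Phi(x+se_j,y).$$
Then $g'(0)$ is the quotient on the left of \eqref{limit2}, and by \eqref{S-prop}, $\varphi'(0)=y_jS'(x_jy_j)$ is the right-hand side.

The function $g$ is convex by Lemma \ref{pos-convex}. As $\Phi$ is smooth, $\varphi''\le M$ for some $M\ge0$ independent of $(x,y)\in K$. By \eqref{log-bound}, $\varphi-\delta_{k_1}\le g\le\varphi$ with numbers $\delta_{k_1}>0$ which are independent of $(x,y)\in K$ and of order $O(\ln k_1/k_1)$. For large $k_1$ we may take $h=\sqrt{\delta_{k_1}}\le h_0$ in Lemma \ref{convex-lemma}. This gives
$$|g'(0)-\varphi'(0)|\le(1+M/2)\sqrt{\delta_{k_1}}\longrightarrow0$$
uniformly on $K$, and Theorem \ref{main} is proved.
\end{proof}

\begin{remark}
For $N\ge2$, \eqref{limit2} does not extend to all $x\in C_N^B$. If $x_1=x_2>0$ and $y_1>y_2$, then the quotients on the left agree for $j=1,2$ by $W$-invariance, while the right-hand sides differ.
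\end{remark}

\section{Arbitrary root systems}

Richter and Voit also ask for the limits when several multiplicities grow together, and they show that these limits exist for $B_2$; see Eqs.~(1.3) and (1.6) in \cite{RV}. Our argument applies here too, although the eigenvalue is in general no longer explicit.

Let $R$ be a reduced root system and $\nu$ a strictly positive multiplicity function. For $x,y\in\R^N$, let $A(x,y)$ be the symmetric matrix which acts on $u\in\R^W$ by
$$(A(x,y)u)_w:=\langle wx,y\rangle u_w+\sum_{\alpha\in R_+}\nu(\alpha)(u_{\sigma_\alpha w}-u_w).$$
Its off-diagonal entries are nonnegative, and it is irreducible because the reflections generate $W$. By the Perron--Frobenius theorem, its largest eigenvalue $\Lambda(x,y)$ is simple and has a unit eigenvector $v(x,y)$ with positive entries. By simplicity, $\Lambda$ and $v$ are smooth in $(x,y)$. As $A(0,y)$ annihilates the constant vectors, $\Lambda(0,y)=0$. Hence $\Lambda(tx,y)/t$ extends smoothly to $t=0$, and
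$$\Psi(x,y):=\int_0^1\Lambda(tx,y)\,\frac{dt}t$$
is a smooth function with $\Psi(0,y)=0$ and $t\frac{d}{dt}\Psi(tx,y)=\Lambda(tx,y)$.

\begin{theorem}\label{general}
For $R$ and $\nu>0$ as above, and locally uniformly for $x,y\in\R^N$,
$$\lim_{\kappa\to\infty}J_{\kappa\nu}(x,\kappa y)^{1/\kappa}=e^{\Psi(x,y)}\qquad\text{and}\qquad
\lim_{\kappa\to\infty}\frac{\nabla_xJ_{\kappa\nu}(x,\kappa y)}{\kappa\cdot J_{\kappa\nu}(x,\kappa y)}=\nabla_x\Psi(x,y).$$
\end{theorem}

\begin{proof}
By \eqref{ode}, the positive vector $f(t):=(E_{\kappa\nu}(twx,\kappa y))_{w\in W}$ solves $tf'=\kappa A(tx,y)f$. Hence $Q:=\|f\|^2$ satisfies $tQ'\le2\kappa\Lambda(tx,y)Q$. As in Section 3, this gives $J_{\kappa\nu}(x,\kappa y)\le e^{\kappa\Psi(x,y)}$.

Now let $(x,y)$ range over a compact set. As $v$ is smooth and positive, there is a constant $C$ with $\frac d{dt}v_w(tx,y)\ge-Cv_w(tx,y)$ for all these $(x,y)$, all $w\in W$, and $t\in[0,1]$. Since $A$ is symmetric, $Z(t):=\langle v(tx,y),f(t)\rangle$ satisfies $tZ'\ge(\kappa\Lambda(tx,y)-Ct)Z$. With $Z(0)\ge1$ and $v_w\le1$ we conclude that
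$$|W|\cdot J_{\kappa\nu}(x,\kappa y)\ge Z(1)\ge e^{\kappa\Psi(x,y)-C}.$$
Thus $0\le\Psi(x,y)-\kappa^{-1}\ln J_{\kappa\nu}(x,\kappa y)\le(C+\ln|W|)/\kappa$, which proves the first limit. The second one follows from this estimate and Lemmas \ref{pos-convex} and \ref{convex-lemma} exactly as in Section 4.
\end{proof}

\section*{Declaration of the use of artificial intelligence}
This paper, including its proofs, was written by the AI system Claude.

\end{document}
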